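# Detecting Regularity under Wiener Measures: Exact Asymptotics of the Minimal Probability of Failure

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of finding the regularity degree $k\le r$ of a function drawn from the $k$-fold Wiener measure, given finitely many exact function values. For fixed $r$ and a uniform grid with $n$ steps, Gao and Wasilkowski obtained the failure probability $O((n^{-1}\ln n)^{(n-r)/4})$. In the same setting we determine the smallest possible failure probability up to a factor $1+o(1)$, with all constants explicit. Its $n$th root is of order $n^{-1}\sqrt{\ln n}$, and it is attained by a likelihood ratio algorithm whose cost is linear in $n$. This algorithm is optimal up to a factor $1+O(\ln\ln m/\ln m)$ for every prescribed set of $m$ distinct points in $(0,1]$ and every $r$, including $r=\infty$. For $m\ge3$ it fails with probability at most $2\,(2e^3\pi^{-2}m^{-2}\ln(\pi m/e))^{m/2}$, even if the distinct points are chosen adaptively. The constant $2e^3/\pi^2$ is the best possible in a bound valid for all $r$.

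## 1 Introduction

Suppose that a continuous function $f:[0,1]\to\mathbb R$ is known only through finitely many of its values, and that we want to find
$$\deg(f)=\max\{k: k\le r,\ f\in C^k\}.$$
This number governs the choice of methods for integration and approximation, see [14], but no algorithm can compute it for all $f$. Gao and Wasilkowski [9] therefore assumed that functions of degree $k$ follow the $k$-fold Wiener measure. For fixed $r$ and the points $a+ih$, $0\le i\le n$, $h=(b-a)/n$, they proved that thresholding the largest forward differences fails with probability
$$O\big((n^{-1}\ln n)^{(n-r)/4}\big), \tag{1}$$
whatever the probabilities of the individual degrees. They gave no lower bound.

The closest later work is that of Blanke and Vial [4, 5, 6], who estimate the number of mean square derivatives of a Gaussian process. Their class of processes is much wider. For points generated by a regular density, their bound on the failure probability is $O(e^{-cn})$, see [6, Thm. 3.1]. Likelihood methods for a real smoothness parameter are studied in [8, 10, 11]. These papers give asymptotic bounds on the estimates, consistency, and efficiency. We know of no published improvement of (1) for the model of [9].

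Our main result gives the minimal failure probability $E^*$ in this model. For fixed $r$ and $[a,b]$,
$$E^*=(1+o(1))\sqrt{\frac{2c_r}{\pi n}}\left(e\kappa_rh^2\ln\frac1{\kappa_rh^2}\right)^{d_r/2}\exp\left(-(b-a)\sqrt{\tfrac12\ln n}\right). \tag{2}$$
Here $d_r=n$ if $a=0$, and $d_r=n-r+\frac12$ if $a>0$. The constants $\kappa_r$ and $c_r$ are given in Section 4.3. Thus (1) is of size $n^{-(1/4+o(1))n}$, whereas the optimum is of size $n^{-(1+o(1))n}$. A different algorithm is needed to reach it, since the rule of [9] cannot do better than $(c/n)^{n/2}$ for any choice of its thresholds (Remark 3).

We also remove the assumptions that the points are equally spaced and that $r$ is fixed. For any $m\ge 3$ distinct points in $(0,1]$ and any $r\le\infty$, our algorithm is optimal up to an explicit factor that depends only on $m$ and tends to one. If the gaps between the points, and their distance from zero, are not exponentially small, we express $E^*$ through determinants, again up to a factor $1+o(1)$. Finally, we give an upper bound that holds for adaptively chosen distinct points. It applies, for instance, to the first $m$ values collected by an adaptive quadrature routine.

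The tools are classical. The algorithm is a chain of Neyman–Pearson tests. We evaluate its error by a change of measure and a local limit theorem, as did Bahadur and Rao [2] and, for quadratic forms of stationary Gaussian processes, Bercu, Gamboa and Lavielle [3]. In our problem most eigenvalues of one covariance matrix relative to the next tend to zero, while the largest ones stay of order one. The latter produce the last factor in (2). The constants come from cardinal splines [13], Szegő's theorem [7], and the Cameron–Martin formula [12].

As in [9], the function values are exact, the normalization of the Wiener measures is known, and the degree is the same throughout $[0,1]$. We do not treat piecewise regular functions.

## 2 Problem formulation and notation

Let $W$ be a standard Wiener process. The $k$-fold Wiener measure $w_k$ is the law of
$$f(x)=\int_0^1\frac{(x-t)_+^k}{k!}\,dW(t).$$
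It is centered and Gaussian, with covariance
$$K_k(x,y)=\int_0^1\frac{(x-t)_+^k(y-t)_+^k}{k!\,k!}\,dt .$$

Let $1\le r\le\infty$. Throughout, $k$ is a nonnegative integer. If $k\le r$, then $\deg(f)=k$ for $w_k$-almost all $f$. We draw $k\le r$ with probability $\alpha_k$, and then draw $f$ from $w_k$. The data are
$$y=[f(x_1),\dots,f(x_m)],\qquad 0<x_1<\dots<x_m\le1,\qquad m\ge3 .$$
The point $0$ is left out because $f(0)=0$ almost surely. An algorithm is a measurable function $\psi$ of $y$. We put
$$E(\psi;\vec\alpha)=\sum_{k\le r}\alpha_k\,w_k(\psi\ne k),\qquad E(\psi)=\sup_{\vec\alpha}E(\psi;\vec\alpha)=\sup_{k\le r}w_k(\psi\ne k),\qquad E^*=\inf_\psi E(\psi).$$
The main theorem of [9] bounds this supremum for one particular algorithm.

We write $A\sim B$ if $A/B\to1$, and we compare symmetric matrices as quadratic forms. We use the abbreviations
$$\Lambda=2\ln\frac{\pi m}{e}>2.48,\qquad G(L)=\big(Le^{1-L}\big)^{m/2}.$$
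The function $G$ decreases on $[1,\infty)$, and
$$G(\Lambda)=\left(\frac{2e^3}{\pi^2}\,\frac{\ln(\pi m/e)}{m^2}\right)^{m/2}. \tag{3}$$

Two standard facts will be needed. First, the operator $\mathcal K$ on $L_2[0,1]$ with kernel $\min\{s,t\}$ has eigenvalues $\nu_j=(\pi(j-\frac12))^{-2}$, $j\ge1$, and
$$\prod_j(1+z\nu_j)=\cosh\sqrt z,\qquad \prod_j(1-\nu_j)=\cos1 . \tag{4}$$
Second, by Anderson's inequality [1], if $\Sigma\le\Sigma'$ then every symmetric convex set is at least as probable under $\mathcal N(0,\Sigma)$ as under $\mathcal N(0,\Sigma')$.

**Remark 1** The points are fixed in advance unless we call them *adaptive*. In the adaptive case each point is a measurable function of the values seen before it. We still require $m$ distinct points in $(0,1]$, but they may be visited in any order.

## 3 The algorithm

Let $\Sigma_k=(K_k(x_i,x_j))_{i,j\le m}$. This is the Gram matrix of the linearly independent functions
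$$\varphi_i(t)=(x_i-t)_+^k/k!,$$
so it is positive definite. Define
$$Q_k=y^T\Sigma_k^{-1}y,\qquad V_k=Q_{k+1}-Q_k,\qquad L_k=\frac1m\ln\frac{\det\Sigma_k}{\det\Sigma_{k+1}} .$$
If $p_k$ is the density of $y$ under $w_k$, then
$$p_{k+1}=p_k\exp\big((mL_k-V_k)/2\big). \tag{5}$$
The algorithm raises the degree until the likelihood first decreases:
$$\psi^*(y)=\min\{k<r:\ V_k>mL_k\},$$
and $\psi^*(y)=r$ if there is no such $k$. For $r=\infty$ the latter outcome counts as a failure. The algorithm does not use the $\alpha_k$.

For fixed $k$, the numbers $Q_k$ and $\det\Sigma_k$ can be computed in $O(m)$ arithmetic operations. Indeed, add $k+1$ negative points, give them the value zero, and form the $m$ consecutive divided differences of order $k+1$. This is an invertible triangular transformation of $y$. The new covariance matrix is a Gram matrix of B-splines of degree $k$, so its entries vanish for $|i-j|>k$, and a banded Cholesky factorization applies. Hence the cost of $\psi^*$ is $O(m)$ for fixed finite $r$.

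## 4 Estimating $E(\psi^*)$ and $E^*$

Both errors will be expressed through
$$\varepsilon_k=w_k(V_k\le mL_k),\qquad \varepsilon=\sup_{k<r}\varepsilon_k .$$
Thus $\varepsilon_k$ is the probability that degree $k+1$ is preferred to the true degree $k$.

### 4.1 Reduction to neighboring degrees

**Proposition 1** *For all points and all $1\le r\le\infty$,*
$$\frac{\Lambda-\ln\Lambda}{\Lambda+1}\,\varepsilon\le E^*\le E(\psi^*)\le\frac{\Lambda+1}{\Lambda-1}\,\varepsilon
\qquad\textit{and}\qquad \varepsilon\le\frac{G(\Lambda)}{\sqrt{\pi m\cos1}} .$$

The proof rests on two lemmas. Let $U\subset L_2[0,1]$ be the span of the $\varphi_i$, and let $P$ be the orthogonal projection onto $U$. Both depend on $k$.

**Lemma 1** *The eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of $\Sigma_k^{-1}\Sigma_{k+1}$ are those of $P\mathcal KP$ on $U$, and $0<\lambda_j\le\nu_j$. Consequently $\Sigma_{k+1}\le\frac12\Sigma_k$, the form $V_k$ is positive definite, and $L_k\ge\Lambda$.*

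Proof: For $u=\sum_i\beta_i\varphi_i$ we have $\int_t^1u=\sum_i\beta_i(x_i-t)_+^{k+1}/(k+1)!$. Therefore
$$\beta^T\Sigma_k\beta=\|u\|^2,\qquad \beta^T\Sigma_{k+1}\beta=\int_0^1\Big(\int_t^1u\Big)^2dt=\langle\mathcal Ku,u\rangle . \tag{6}$$
This identifies the eigenvalues, and the min-max principle gives $\lambda_j\le\nu_j\le4/\pi^2<\frac12$. By concavity, $\ln(j-\frac12)\ge\int_{j-1}^j\ln s\,ds$. Hence
$$mL_k=-\sum_j\ln\lambda_j\ge2m\ln\pi+2\int_0^m\ln s\,ds=m\Lambda .\qquad\square$$

Diagonalizing $\Sigma_k$ and $\Sigma_{k+1}$ simultaneously, we see that under $w_k$
$$V_k=\sum_{j=1}^m(\lambda_j^{-1}-1)\,\xi_j^2, \tag{7}$$
where the $\xi_j$ are independent standard normal variables.

**Lemma 2** *Let $L=L_k$. For every $u\ge0$,*
$$w_{k+1}(V_k>mL+2u)\le\varepsilon_k\int_u^\infty e^{-s}\big(e^{s/L}-1\big)\,ds . \tag{8}$$
*For every algorithm $\psi$,*
$$w_k(\psi\ne k)+\frac1L\,w_{k+1}(\psi\ne k+1)\ge\Big(1-\frac{\ln L}{L}\Big)\varepsilon_k . \tag{9}$$

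Proof: Let $F(v)=w_k(V_k\le v)$, so that $F(mL)=\varepsilon_k$. The function
$$v^{-m/2}F(v)=\int_{V_k(y)\le1}p_k(\sqrt v\,y)\,dy$$
is nonincreasing in $v>0$. Put $Z=(V_k-mL)/2$. By (5) and Fubini's theorem,
$$w_{k+1}(Z>u)=\int_{Z>u}e^{-Z}\,dw_k=\int_u^\infty e^{-s}\,w_k(u<Z\le s)\,ds .$$
Now (8) follows from
$$w_k(u<Z\le s)\le F(mL+2s)-F(mL)\le\varepsilon_k\Big(\big(1+\tfrac{2s}{mL}\big)^{m/2}-1\Big)\le\varepsilon_k(e^{s/L}-1).$$

The left side of (9) is at least $\int\min\{p_k,p_{k+1}/L\}\,dy$. This integral is at least
$$w_k(p_{k+1}\ge Lp_k)=F(mL-2\ln L)\ge\Big(1-\frac{2\ln L}{mL}\Big)^{m/2}\varepsilon_k .$$
Bernoulli's inequality gives (9). $\square$

Proof of Proposition 1: By (9), $E(\psi)\ge\varepsilon_k(L_k-\ln L_k)/(L_k+1)$ for every $\psi$ and $k<r$. The function $(L-\ln L)/(L+1)$ increases for $L\ge2$. Since $L_k\ge\Lambda$, the lower bound follows.

If $\psi^*>k$, then $k<r$ and $V_k\le mL_k$. If $\psi^*<k$, then $V_j>mL_j$ for some $j=k-1-i$ with $i\ge0$. For $i=0$, inequality (8) with $u=0$ gives
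$$w_k(V_j>mL_j)\le\frac{\varepsilon_j}{L_j-1}\le\frac{\varepsilon}{\Lambda-1}.$$
For $i\ge1$ we have $\Sigma_k\le2^{-i}\Sigma_{j+1}$. We apply Anderson's inequality, and then (8) with $u=(2^i-1)mL_j/2\ge imL_j/2$:
$$w_k(V_j>mL_j)\le w_{j+1}(V_j>2^imL_j)\le\varepsilon\,\frac{\Lambda}{\Lambda-1}\,e^{-im(\Lambda-1)/2}.$$
The sum of these bounds over $i\ge1$ is at most $\varepsilon/(\Lambda-1)$, because $e^{m(\Lambda-1)/2}-1\ge\Lambda$ for $m\ge3$ and $\Lambda\ge2$. Thus
$$w_k(\psi^*\ne k)\le\varepsilon_k\mathbf 1_{\{k<r\}}+\frac{2\varepsilon}{\Lambda-1}\qquad(k\le r), \tag{10}$$
which gives the upper bound on $E(\psi^*)$.

By (7), $\varepsilon_k$ is the standard Gaussian measure of an ellipsoid. Bounding the density by $(2\pi)^{-m/2}$, we get
$$\varepsilon_k\le\frac{(mL_k/2)^{m/2}}{\Gamma(m/2+1)}\prod_{j=1}^m\Big(\frac{\lambda_j}{1-\lambda_j}\Big)^{1/2}\le\frac{G(L_k)}{\sqrt{\pi m\cos1}} .$$
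Here we used $\prod_j\lambda_j=e^{-mL_k}$, Lemma 1, (4), and $\Gamma(m/2+1)\ge\sqrt{\pi m}\,(m/2e)^{m/2}$. Finally, $G(L_k)\le G(\Lambda)$. $\square$

For adaptive points we apply $\psi^*$ to the points that were actually used.

**Proposition 2** *For adaptive points and all $1\le r\le\infty$, we have $E(\psi^*)\le2G(\Lambda)$.*

Proof: Now $\Sigma_k$ and $L_k$ depend on $y$, and Lemma 1 holds for each $y$. Given the earlier values, the next value is normal, with the same mean and variance as if the points had been fixed in advance; see [14, Ch. 6]. Multiplying these conditional densities shows that, when $f$ has law $w_k$, the data collected from $\sigma f$ have density
$$(2\pi\sigma^2)^{-m/2}(\det\Sigma_k)^{-1/2}\exp\big(-Q_k/(2\sigma^2)\big).$$
Denote it by $p_k$ for $\sigma=1$, and by $\tilde p_k$ for $\sigma^2=\Lambda$.

If $\psi^*>k$, then $Q_{k+1}\le Q_k+mL_k$, and so
$$\frac{p_k}{\tilde p_{k+1}}=\Lambda^{m/2}\exp\Big(-\frac{mL_k+Q_k}2+\frac{Q_{k+1}}{2\Lambda}\Big)\le\Lambda^{m/2}\exp\Big(-\frac{mL_k}2\Big(1-\frac1\Lambda\Big)\Big)\le G(\Lambda).$$
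If $\psi^*=j<k$, then $Q_k\ge Q_{j+1}\ge V_j>m\Lambda$, and so
$$\frac{p_k}{\tilde p_k}=\Lambda^{m/2}\exp\Big(-\frac{Q_k}2\Big(1-\frac1\Lambda\Big)\Big)\le G(\Lambda).$$
Since $\tilde p_k$ and $\tilde p_{k+1}$ integrate to one, each of the two events has $w_k$-probability at most $G(\Lambda)$. $\square$

### 4.2 Asymptotics of $\varepsilon_k$

Define
$$D_k(z)=\det(I+z\Sigma_k^{-1}\Sigma_{k+1}),\qquad \Phi_k=\frac{G(L_k)}{\sqrt{\pi m\,D_k(L_k-1)}},$$
and let $\delta=\min\{x_1,\,x_2-x_1,\dots,x_m-x_{m-1}\}$.

**Proposition 3** *Let $m\to\infty$, where the points, $k$ and $r$ may depend on $m$. If $L_k=o(m)$, then $\varepsilon_k\sim\Phi_k$. If $\ln(1/\delta)=o(m)$, then $\varepsilon\sim\sup_{k<r}\Phi_k$.*

Proof: Let $L=L_k$ and
$$\theta_j=\frac{L\lambda_j}{1+(L-1)\lambda_j}\in(0,1).$$
Then (7) reads $V_k/L=\sum_j(\theta_j^{-1}-1)\xi_j^2$. Let $Y=\sum_j(1-\theta_j)\eta_j^2$, with independent standard normal $\eta_j$, and let $\rho$ be the density of $Y$. The substitution $\xi_j=\sqrt{\theta_j}\,\eta_j$ in the Gaussian integral gives
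$$\varepsilon_k=\Big(\prod_j\theta_j\Big)^{1/2}\,\mathbb E\big[e^{Y/2}\mathbf 1_{\{Y\le m\}}\big]
=\frac{G(L)}{\sqrt{D_k(L-1)}}\int_0^\infty e^{-s/2}\rho(m-s)\,ds . \tag{11}$$
In particular, $\varepsilon_k\le G(L_k)$ always holds.

Assume $L=o(m)$. Since $\theta_j\le\min\{1,L\nu_j\}$, we have $\sum_j\theta_j=O(\sqrt L)=o(\sqrt m)$. Hence $\tilde Y=(Y-m)/\sqrt{2m}$ differs from $\sum_j(\eta_j^2-1)/\sqrt{2m}$ by a variable that tends to zero in mean. It follows that $\tilde Y$ converges in law to $\mathcal N(0,1)$.

For large $m$, at least half of the $\theta_j$ are at most $\frac12$. Then
$$\big|\mathbb E\,e^{i\tau\tilde Y}\big|=\prod_j\Big(1+\frac{2(1-\theta_j)^2\tau^2}{m}\Big)^{-1/4}\le\Big(1+\frac{\tau^2}{2m}\Big)^{-m/8}\le\Big(1+\frac{\tau^2}{16}\Big)^{-1}.$$
By Fourier inversion and dominated convergence, the density of $\tilde Y$ converges uniformly to the standard normal density. So $\sqrt{2m}\,\rho(m-s)$ is uniformly bounded and tends to $(2\pi)^{-1/2}$ for each $s$. The integral in (11) is therefore $(1+o(1))/\sqrt{\pi m}$, which proves the first claim.

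For the second claim, take $k=0$ in (6). On each of the intervals $(0,x_1),(x_1,x_2),\dots,(x_{m-1},x_m)$, the function $u$ is constant and $\int_t^1u$ is linear with slope $-u$. The mean square of such a linear function over its interval is at least $u^2\delta^2/12$. Hence $\lambda_m\ge\delta^2/12$, and $L_0\le\ln(12/\delta^2)=o(m)$.

The first claim holds along every sequence of indices. Thus $\varepsilon_k\sim\Phi_k$ uniformly over those $k$ for which $L_k\le2L_0$. For all other $k$, both $\varepsilon_k$ and $\Phi_k$ are at most
$$G(2L_0)=(2e^{-L_0})^{m/2}G(L_0)\le 2^{-m/2}G(L_0).$$
This is $o(\Phi_0)$, since $D_0(L_0-1)\le\cosh\sqrt{L_0}$ by (4). $\square$

### 4.3 Equally spaced points

In this subsection $0\le a<b\le1$ and $k$ are fixed, $h=(b-a)/n$, and $n\to\infty$. We index the points as in [9]. Thus $x_i=a+ih$ and $\varphi_i(t)=(x_i-t)^k_+/k!$ for all $i\in\mathbb Z$, and $f$ is observed at $x_0,\dots,x_n$. We have $m=n+1$ if $a>0$. If $a=0$, then $x_0$ is dropped and $m=n$.

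Let
$$M_k(x)=\frac1{k!}\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j(x-j)_+^k$$
be the cardinal B-spline of degree $k$. Then
$$B_i(t):=M_k\Big(\frac{x_i-t}h\Big)=h^{-k}\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j\varphi_{i-j}(t). \tag{12}$$
We use the following facts from [13]. The $B_i$ are nonnegative and sum to one, and $B_i$ has support $[x_{i-k-1},x_i]$. On $(x_{l-1},x_l)$, the functions $B_l,\dots,B_{l+k}$ form a basis of the polynomials of degree at most $k$. The Gram matrix in $L_2(\mathbb R)$ of $n$ consecutive $B_i$ is $hT_n$, where $T_n$ is the Toeplitz matrix with symbol
$$\phi_k(\omega)=\big(2\sin\tfrac\omega2\big)^{2k+2}\sum_{l\in\mathbb Z}(\omega+2\pi l)^{-2k-2}=g_k\prod_{j=1}^k|1+q_je^{i\omega}|^2,\qquad 0<\phi_k\le1 . \tag{13}$$
Here $-q_1,\dots,-q_k$ are the zeros in $(-1,0)$ of the Euler–Frobenius polynomial $\sum_{l=0}^{2k}M_{2k+1}(l+1)\zeta^l$, and $g_k=\prod_j(1+q_j)^{-2}$.

Let $A_k$ be the $k\times k$ lower triangular Toeplitz matrix whose first column holds the coefficients of $1,\zeta,\dots,\zeta^{k-1}$ in $\prod_j(1+q_j\zeta)$. Let $H_k$ be the $k\times k$ matrix with entries $\int_0^\infty M_k(i+s)M_k(j+s)\,ds$, $1\le i,j\le k$. Put
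$$S_k=\prod_{i,j=1}^k(1-q_iq_j)^{-1},\qquad R_k=\det\big(A_k^TA_k-g_k^{-1}H_k\big),$$
with $g_0=S_0=R_0=1$. For $k\ge1$, the constants in (2) are $\kappa_k=g_k/g_{k-1}$ and
$$\begin{aligned}
c_k&=\frac{S_kR_k}{S_{k-1}R_{k-1}}, & d_k&=n &&\text{if } a=0,\\
c_k&=\frac{S_k}{S_{k-1}\sqrt{g_kg_{k-1}}}, & d_k&=n-k+\tfrac12 &&\text{if } a>0 .
\end{aligned} \tag{14}$$

**Proposition 4** *For fixed $k\ge1$,*
$$\varepsilon_{k-1}\sim\sqrt{\frac{2c_k}{\pi n}}\left(e\kappa_kh^2\ln\frac1{\kappa_kh^2}\right)^{d_k/2}\exp\left(-(b-a)\sqrt{\tfrac12\ln n}\right).$$
*The sequence $\kappa_k$ is strictly increasing and tends to $e^2/\pi^2$.*

In view of Proposition 3, we have to evaluate $\det\Sigma_k$ and $D_k$. This is done in the next two lemmas. For $a>0$, let $J_k>0$ be the Gram determinant of the functions $(a-t)^j/j!$, $0\le j\le k$, in $L_2[0,a]$.

**Lemma 3** *For $k\ge0$ we have $R_k>0$ and*
$$\det\Sigma_k\sim\begin{cases}S_kR_k\,g_k^{\,n}\,h^{(2k+1)n}&\textit{if }a=0,\\ S_kJ_k\,g_k^{\,n-k}\,h^{(2k+1)n-k^2}&\textit{if }a>0.\end{cases}$$

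Proof: The strong Szegő theorem [7, Ch. 5] states that, for a positive trigonometric polynomial $\phi=\exp\sum_l\gamma_le^{il\omega}$, the Toeplitz determinant of order $n$ is asymptotic to $\exp(n\gamma_0+\sum_{l\ge1}l|\gamma_l|^2)$. For the symbol (13), $\gamma_0=\ln g_k$ and $\gamma_l=-\sum_j(-q_j)^l/l$ for $l\ge1$. Hence
$$\det T_n\sim S_k\,g_k^{\,n}. \tag{15}$$

Let $a=0$. The case $k=0$ is immediate, so let $k\ge1$. The functions $\varphi_i$ with $i\le0$ vanish on $[0,1]$. Therefore (12) maps $\varphi_1,\dots,\varphi_n$ to $h^kB_1,\dots,h^kB_n$ by a triangular matrix with unit diagonal. The Gram matrix of $B_1,\dots,B_n$ in $L_2[0,1]$ is $hT_n'$, where $T_n'$ is $T_n$ with $H_k$ subtracted from its upper left corner. Thus
$$\det\Sigma_k=h^{(2k+1)n}\det T'_n=h^{(2k+1)n}\det T_n\,\det\big(I-H_k[T_n^{-1}]_k\big),$$
where $[\,\cdot\,]_k$ denotes the upper left $k\times k$ block.

The infinite Toeplitz matrix $T$ with symbol $\phi_k$ is bounded and coercive on $\ell_2$. By convergence of the Galerkin method, $[T_n^{-1}]_k\to[T^{-1}]_k$. By (13), $T=g_kA^TA$, where $A$ is the invertible lower triangular Toeplitz operator with symbol $\prod_j(1+q_j\zeta)$. Hence $[T^{-1}]_k=(g_kA_k^TA_k)^{-1}$. Since $\det A_k=1$, we conclude that $\det T_n'/\det T_n\to R_k$.

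By local linear independence, there is $\gamma\in(0,1)$, depending only on $k$, such that
$$\int_{x_{l-1}}^{x_l}\Big(\sum_i\beta_iB_i\Big)^2dt\ge\gamma h\beta_l^2 .$$
Summing over $l=1,\dots,n$ gives $T_n'\ge\gamma I\ge\gamma T_n$. At most $k$ eigenvalues of $T_n^{-1}T_n'$ differ from one, so $R_k\ge\gamma^k>0$. Together with (15), this settles the case $a=0$.

Let $a>0$. A triangular matrix with unit diagonal maps $\varphi_0,\dots,\varphi_n$ to
$$\Delta^0\varphi_0,\dots,\Delta^k\varphi_0,\quad h^kB_{k+1},\dots,h^kB_n ,$$
where $\Delta$ is the forward difference in the index. The last $n-k$ functions have Gram matrix $h^{2k+1}T_{n-k}$. Let $\Pi$ be the orthogonal projection onto their span. Then $\det\Sigma_k$ equals $\det(h^{2k+1}T_{n-k})$ times the Gram determinant of the functions $(I-\Pi)\Delta^j\varphi_0$, $0\le j\le k$.

As $h\to0$, we have $h^{-j}\Delta^j\varphi_0\to(a-t)_+^{k-j}/(k-j)!$ in $L_2[0,1]$. This limit is annihilated by $\Pi$, because $B_{k+1},\dots,B_n$ are supported in $[a,b]$. So $h^{-j}(I-\Pi)\Delta^j\varphi_0$ has the same limit, and the last Gram determinant is asymptotic to $h^{k(k+1)}J_k$. Now apply (15). $\square$

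**Lemma 4** *Let $k\ge0$, $z\to\infty$ and $zh\to0$. Then*
$$D_k(z)\sim\tfrac12e^{(b-a)\sqrt z}\cdot\begin{cases}1&\textit{if }a=0,\\ z^{k+3/2}J_{k+1}/J_k&\textit{if }a>0.\end{cases}$$

Proof: Let $\bar U$ consist of the functions in $L_2[0,1]$ that vanish on $(b,1]$ and agree on $[0,a]$ with a polynomial of degree at most $k$. Then $U\subset\bar U$. Let $\bar P$ be the orthogonal projection onto $\bar U$, let $\bar\lambda_1\ge\bar\lambda_2\ge\dots$ be the eigenvalues of $\bar P\mathcal K\bar P$ on $\bar U$, and put $\bar D(z)=\prod_j(1+z\bar\lambda_j)$.

We first show that $D_k(z)\sim\bar D(z)$. Set $\lambda_j=0$ for $j>m$. By the min-max principle, $\lambda_j\le\bar\lambda_j$. Since $\mathcal K=\int_0^1\mathbf 1_{[s,1]}\otimes\mathbf 1_{[s,1]}\,ds$, taking traces gives
$$0\le\ln\frac{\bar D(z)}{D_k(z)}\le z\sum_j(\bar\lambda_j-\lambda_j)=z\int_0^1\operatorname{dist}\big(\bar P\mathbf 1_{[s,1]},U\big)^2\,ds . \tag{16}$$
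The function $\bar P\mathbf 1_{[s,1]}$ equals $\mathbf 1_{[s,1]}$ on $[a,b]$. On $[0,a]$ it equals a polynomial $v_s$ whose coefficients are bounded uniformly in $s$. If $a=0$, we take $v_s=0$.

Write $v_s=\sum_{i\in\mathbb Z}\beta_iB_i$ on $\mathbb R$. Local linear independence on $(x_0,x_1)$ shows that $\beta_1,\dots,\beta_k$ are bounded uniformly in $s$ and $h$. Put
$$u=\sum_{i\le k}\beta_iB_i+\sum_{k<i\le n,\ x_i>s}B_i .$$
This spline equals $v_s$ to the left of $a$ and vanishes to the right of $b$. It is therefore a combination of $\varphi_0,\dots,\varphi_n$, and its restriction to $[0,1]$ lies in $U$. On $[a,b]$ it is uniformly bounded, and it equals $\mathbf 1_{[s,1]}$ except within distance $(k+1)h$ of $a$, $s$ or $b$. The right side of (16) is thus $O(zh)$, which tends to zero.

It remains to compute $\bar D$. Since $\bar PW$ has covariance $\bar P\mathcal K\bar P$,
$$\bar D(z)^{-1/2}=\mathbb E\exp\big(-\tfrac z2\|\bar PW\|^2\big).$$
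Put $\mu=\sqrt z\tanh((b-a)\sqrt z)$. The Markov property and the Cameron–Martin formula [12, Ch. XI, §1] give
$$\mathbb E\Big[\exp\Big(-\frac z2\int_a^bW^2\Big)\,\Big|\,W(t),\ t\le a\Big]=\frac{\exp(-\mu W(a)^2/2)}{\sqrt{\cosh((b-a)\sqrt z)}} .$$
For $a=0$ this proves the lemma.

For $a>0$, let $u_0,\dots,u_k$ be an orthonormal basis of the polynomials of degree at most $k$ in $L_2[0,a]$. Let $\Omega$ be the covariance matrix of $\int_0^aWu_0,\dots,\int_0^aWu_k,\ W(a)$. Then
$$\bar D(z)=\cosh((b-a)\sqrt z)\,\det\big(I+\Omega\,\mathrm{diag}(z,\dots,z,\mu)\big).$$
Replacing the $u_j$ by the functions $(a-t)^j/j!$ multiplies $\det\Omega$ by $J_k$. After integration by parts, the $k+2$ variables are then $\int_0^a(a-t)^j/j!\,dW(t)$, $0\le j\le k+1$, and their covariance matrix has determinant $J_{k+1}$. So $\det\Omega=J_{k+1}/J_k>0$. Since $\mu\sim\sqrt z$, the determinant in the last display is asymptotic to $z^{k+3/2}\det\Omega$. $\square$

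Proof of Proposition 4: Write $L=L_{k-1}$, $d=d_k$ and $\ell=\ln(1/(\kappa_kh^2))$. Let $J=1$ if $a=0$, and $J=J_k/J_{k-1}$ if $a>0$. Note that $m-d$ equals $0$ in the first case and $k+\frac12$ in the second. In both cases, Lemma 3 and (14) give
$$e^{-mL}=\frac{\det\Sigma_k}{\det\Sigma_{k-1}}\sim c_kJ\,(\kappa_kh^2)^d .$$
Hence $mL=d\ell+O(1)$. It follows that $L=\ell+o(1)$ and
$$L^m=\ell^m\Big(\frac dm\Big)^m\Big(1+O\Big(\frac1{n\ell}\Big)\Big)^m\sim\ell^me^{d-m}.$$
Using Lemma 4 with $z=L-1$, we obtain
$$G(L)^2\sim c_kJ\,\ell^{m-d}\,(e\kappa_kh^2\ell)^d,\qquad D_{k-1}(L-1)\sim\tfrac12J\,\ell^{m-d}\,e^{(b-a)\sqrt\ell}.$$
The factor $J\ell^{m-d}$ cancels in $\Phi_{k-1}$. Since $\sqrt\ell-\sqrt{2\ln n}\to0$, Proposition 3 yields the formula for $\varepsilon_{k-1}$.

Next let $s_k(\omega)=\sum_l(\omega+2\pi l)^{-2k-2}$. The mean of $\ln\phi_k$ over $(0,\pi)$ is $\ln g_k$, and the mean of $\ln(2\sin\frac\omega2)$ is zero. So
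$$\ln\kappa_k=\frac1\pi\int_0^\pi\ln\frac{s_k(\omega)}{s_{k-1}(\omega)}\,d\omega .$$
The Cauchy–Schwarz inequality gives $s_k^2<s_{k-1}s_{k+1}$. Thus $s_k/s_{k-1}$ increases strictly with $k$, and for $0<\omega<\pi$ its limit is $\omega^{-2}$. By monotone convergence, $\ln\kappa_k$ increases strictly to $2-2\ln\pi$. $\square$

### 4.4 Main results

We first collect the results for arbitrary points.

**Theorem 1** *Let $1\le r\le\infty$, and let $f$ be observed at $m\ge3$ prescribed distinct points of $(0,1]$.*

*(a) We have*
$$E(\psi^*)\le\frac2{\sqrt m}\left(\frac{2e^3}{\pi^2}\,\frac{\ln(\pi m/e)}{m^2}\right)^{m/2}.$$
*For adaptive points the same bound holds with $2$ in place of $2/\sqrt m$.*

*(b) We have*
$$1\le\frac{E(\psi^*)}{E^*}\le\frac{(\Lambda+1)^2}{(\Lambda-1)(\Lambda-\ln\Lambda)}=1+O\Big(\frac{\ln\ln m}{\ln m}\Big).$$

*(c) If $m\to\infty$ and $\ln(1/\delta)=o(m)$, then $E^*\sim E(\psi^*)\sim\sup_{k<r}\Phi_k$, uniformly in $r$.*

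Proof: Since $\Lambda>2.48$, we have $(\Lambda+1)/(\Lambda-1)<2\sqrt{\pi\cos1}$. So (a) follows from (3) and Propositions 1 and 2. Part (b) follows from Proposition 1, and part (c) from Propositions 1 and 3. $\square$

For the points used in [9], the minimal error is explicit.

**Theorem 2** *Fix $0\le a<b\le1$. Let $f$ be observed at $a+ih$, $0\le i\le n$, where $h=(b-a)/n$ and $n\to\infty$.*

*(a) For fixed finite $r$, with $\kappa_r=g_r/g_{r-1}$ and with $c_r,d_r$ given by (14),*
$$E^*\sim E(\psi^*)\sim\sqrt{\frac{2c_r}{\pi n}}\left(e\kappa_rh^2\ln\frac1{\kappa_rh^2}\right)^{d_r/2}\exp\left(-(b-a)\sqrt{\tfrac12\ln n}\right).$$

*(b) For fixed finite $r$ and fixed $\vec\alpha$ with $\alpha_{r-1}\alpha_r>0$,*
$$\inf_\psi E(\psi;\vec\alpha)\sim E(\psi^*;\vec\alpha)\sim\alpha_{r-1}E^* .$$

*(c) If $[a,b]=[0,1]$, and either $r=\infty$ or $r=r(n)\to\infty$, then*
$$\frac{n^2}{\ln n}\,(E^*)^{2/n}\to\frac{2e^3}{\pi^2}.$$
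*In particular, no algorithm satisfies the bound of Theorem 1(a) for all $m$ and $r$ with a smaller constant in place of $2e^3/\pi^2$.*

Proof: By Proposition 4, $\varepsilon_{k-1}^{2/n}\sim2e\kappa_kh^2\ln n$, and $\kappa_k$ is strictly increasing. Hence $\varepsilon_k=o(\varepsilon_{r-1})$ for $k<r-1$, and $\varepsilon=\varepsilon_{r-1}$ for large $n$. Propositions 1 and 4 now give (a).

By (10), $E(\psi^*;\vec\alpha)\le(\alpha_{r-1}+o(1))\varepsilon_{r-1}$. For large $n$ we have $\alpha_r\ge\alpha_{r-1}/L_{r-1}$. Then (9) shows that every $\psi$ satisfies
$$E(\psi;\vec\alpha)\ge\alpha_{r-1}\Big(1-\frac{\ln L_{r-1}}{L_{r-1}}\Big)\varepsilon_{r-1}.$$
This proves (b).

In (c), the upper limit is at most $2e^3/\pi^2$ by Theorem 1(a). Since $E^*$ is nondecreasing in $r$, part (a) shows that the lower limit is at least $2e\kappa_k$ for every $k$. Letting $k\to\infty$ completes the proof. $\square$

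**Remark 2** For $k=1$ we have $q_1=2-\sqrt3$, $\kappa_1=g_1=(2+\sqrt3)/6$ and $H_1=\frac13$. Hence $S_1R_1=(1-2q_1)/(1-q_1^2)=\frac12$. For $r=1$ and the points $i/n$, $1\le i\le n$, Theorem 2 therefore reads
$$E^*\sim\frac1{\sqrt{\pi n}}\left(\frac{e\kappa_1}{n^2}\ln\frac{n^2}{\kappa_1}\right)^{n/2}e^{-\sqrt{(\ln n)/2}} .$$

**Remark 3** Fix a finite $r$ and $[a,b]$, and let $X_j$ be the largest absolute $j$th forward difference of the data. The algorithm of [9] returns $r$ exactly when $X_{r+1}\le\tau$, for a threshold $\tau$. For any choice of thresholds and all large $n$, its error $E(\psi)$ is at least $(c/n)^{n/2}$, where $c>0$ depends only on $r$ and $b-a$.

To see this, suppose first that $\tau\le\sqrt n\,h^{r+1/2}$. Under $w_r$, a single difference of order $r+1$ is centered normal, with variance a constant multiple of $h^{2r+1}$. So it exceeds $\tau$ with probability at least $e^{-Cn}$.

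Suppose next that $\tau>\sqrt n\,h^{r+1/2}$. Under $w_{r-1}$, the covariance matrix of the differences of order $r$ is at most $h^{2r-1}I$, by (12) and (13). Since $X_{r+1}\le2X_r$, Anderson's inequality gives
$$w_{r-1}(X_{r+1}\le\tau)\ge\Pr\big(|\xi|\le\tfrac12h\sqrt n\big)^n\ge(c/n)^{n/2},$$
where $\xi$ is standard normal.
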